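# Designing Information Beyond Forests: The Approximability of Modular Persuasion on Arbitrary Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian persuasion of binary-action receivers without externalities, where some receivers observe the messages sent to others and the sender's utility is modular, i.e., a nonnegative weighted count of the receivers who adopt. Efficient algorithms are known when the observation hierarchy is a forest. We allow an arbitrary hierarchy and show that approximability is governed by the number $d$ of states.

We give a polynomial-time algorithm that is within a factor $15\,d\ln(2d)$ of optimal, whatever the size and depth of the hierarchy. With one good and one bad state, a single minimum cut achieves the factor $e+1$. Conversely, assuming the Unique Games Conjecture, approximation within a factor $\Omega(d\log d)$ is NP-hard for every large fixed $d$, even when the sender just counts adopters. Hardness within $\Omega(d)$ holds without the conjecture. We also show, unconditionally, that the worst-case ratio between the sender's value from Blackwell-ordered experiments and her value from nested signals is $\Theta(d\log d)$.

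## 1 Introduction

Access to information in an organization rarely follows a tree. A report written for one team may be read by its line manager, a project lead and an auditor, none of whom supervises the others. We ask how well a sender can design information when the pattern of who reads what is arbitrary.

**A leading example.** A vendor (the *sender*) offers a medical device to the units of a hospital group (the *receivers*). The device has one of $d$ performance profiles (*states*), and the units disagree about which profiles justify a purchase. The vendor may design a separate trial for each unit. However, a ward's results are seen both by its hospital and by the group's specialty board, so the reporting lines cross. The vendor maximizes total revenue.

**The model.** Each receiver adopts or rejects, and cares only about his own action and the state. A receiver *dominates* another if he observes everything that the other does. This is the multi-channel model of Babichenko, Talgam-Cohen, Xu and Zabarnyi [2], with binary actions and a modular sender's utility.

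**The focus.** On forests, the problem has an additive FPTAS for every fixed $d$ [2], and Zabarnyi [18] solves it exactly when there is one good and one bad state. Both algorithms choose an experiment for each receiver, subject to the Blackwell order. They then use a theorem of Brooks, Frankel and Kamenica [3] to realize the experiments by nested signals. That theorem fails in general outside forests, and [18] leaves open what happens to its exact algorithms with more states. **How well can the sender's problem be approximated on an arbitrary hierarchy with $d$ states?**

**Example 1.** Two states, good and bad, are equally likely. A subordinate adopts if the odds of the bad state are at most $1/4$, and his supervisor adopts if they are at most $1/2$. With private messages, the sender always recommends adoption in the good state, and does so in the bad state at rates $1/4$ and $1/2$. If the supervisor sees both messages, a negative recommendation to the subordinate exposes the bad state. Such exposure can be avoided whenever the rates weakly *decrease* up the hierarchy, by nesting the false recommendations.

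**Overview of results.** Our first main result is a polynomial-time $15\,d\ln(2d)$-approximation for modular utilities on every hierarchy (Theorem 5). With one good and one bad state, as in [18], the factor is $e+1$ (Proposition 4).

Our second main result is that the order $d\log d$ is optimal under the Unique Games Conjecture (UGC), a proof of which was announced in the preprint [16]. Without UGC, we prove NP-hardness within $\Omega(d)$ (Theorem 6). Both bounds hold for every large *fixed* $d$ and for the utility that counts adopters. This utility is also symmetric, submodular and supermodular, so the hardness applies to all four classes studied in [18].

Finally, we quantify the failure of the theorem of [3]. In our model, Blackwell-ordered experiments are worth at most $O(d\log d)$ times as much as nested signals, and this order is attained (Theorem 7). No complexity assumption is involved.

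**Our methodology.** For two states, an experiment is described by a concave function that is monotone in the Blackwell order. We read this function as a distribution function and sample all receivers at a common quantile. This produces decreasing rates, as in Example 1, on any hierarchy. With more states, we lose a factor $d$ by treating pairs of states separately. We lose a further $\log d$ because an adoption may rest on a few favorable states or on many.

The hard instances force both losses. A directed graph on integer vectors prevents the sender from exploiting different bad states at once. Pairs of subspaces of $\mathbb F_2^{4L}$ prevent her from pooling good states consistently. We combine the two so that a hidden set of vertices in an input graph removes both obstacles.

### 1.1 Related Work

Bayesian persuasion is due to Kamenica and Gentzkow [11], and its private multi-receiver version to Arieli and Babichenko [1]. Our two-state schemes use their coupling of recommendations by one uniform random variable.

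The closest work is Zabarnyi [18]. Besides the forest results, it rules out an FPTAS on non-forests for a symmetric, non-modular utility, unless P = NP. Its method of signaling to one depth at a time applies to modular utilities on any hierarchy, but loses a factor linear in the depth. We know of no earlier guarantee for general hierarchies that depends only on $d$.

Candogan, Guo and Xu [5] prove NP-hardness of exact optimization with spillovers and a continuum of states. Dughmi and Xu [9] prove that constant-factor approximation of modular public persuasion is NP-hard when $d$ is part of the input. In our instances $d$ is fixed, and the difficulty comes from the hierarchy. Haghtalab, Qiao and Yang [10] study leaks whose pattern the sender does not know.

Among our tools, Lemma 8 adapts the reduction of Dinur, Mossel and Regev [8] and uses the degree reduction of Moshkovitz and Raz [15]. The directed graph of Lemma 9 is inspired by shift graphs. Its analysis uses a multiscale argument of the kind used for maximum acyclic subgraph [6].

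### 1.2 Paper Outline

Section 2 defines the model. Section 3 treats two states, and Section 4 gives the general algorithm. Section 5 proves the lower bounds, using three combinatorial lemmas proved in the appendices. Section 6 lists open questions.

## 2 Preliminaries

There are $n$ receivers and a set $\Omega$ of $d\ge2$ states with a full-support prior $\mu$. Let $\alpha_v(\omega)$ be $\mu_\omega$ times receiver $v$'s gain from adopting rather than rejecting in state $\omega$. If the set $S$ adopts in state $\omega$, the sender gets $\sum_{v\in S}w_v(\omega)$, where $w_v(\omega)\ge0$. All numbers are explicitly given rationals.

**Communication hierarchies.** A *hierarchy* is a reflexive and transitive relation $\preceq$ on the receivers, where $v\preceq v'$ means that $v'$ dominates $v$. Private and public persuasion are the two extreme cases. By [2, Theorem 7], the value of a system of overlapping channels depends only on its domination relation.

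**The signaling scheme.** The sender commits to a distribution $P_\omega$ over message profiles for each state $\omega$. The *view* $\sigma_v$ consists of the messages to all $v''\preceq v$. Thus $\sigma_v$ is a function of $\sigma_{v'}$ whenever $v\preceq v'$. Receiver $v$ adopts iff
$$\sum_\omega \alpha_v(\omega)P_\omega(\sigma_v)\ge0. \tag{1}$$
The *value* of the scheme is $\sum_{v,\omega}\mu_\omega w_v(\omega)P_\omega(v\text{ adopts})$, and $V^*$ is the optimal value. Replacing each message by its recipient's action preserves every adoption, so finite message sets suffice.

**The Blackwell benchmark.** A *Blackwell allocation* gives each receiver $v$ a finite experiment $P^v=(P^v_\omega)_\omega$, such that $P^v$ is a garbling of $P^{v'}$ whenever $v\preceq v'$. Adoption and value are defined by the same formulas, with $P^v_\omega$ in place of $P_\omega$. Let $V^B$ be the supremum of these values. The views in a scheme form a Blackwell allocation, so $V^*\le V^B$. On forests, equality holds [3].

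## 3 Warm-Up: A Constant Factor for Two States

Call $p\in[0,1]^n$ *decreasing* if $v\preceq v'$ implies $p_{v'}\le p_v$. Given distinct states $b,g$, the *threshold scheme* for $p$ works as follows.

- In state $g$, send $1$ to everyone.
- In state $b$, draw $\xi$ uniformly from $[0,1)$. Send $1$ to $v$ if $\xi<p_v$, and $0$ otherwise.

A receiver who is sent $1$ sees only ones. This view has probability $1$ in state $g$ and $p_v$ in state $b$. If these are the only possible states, he adopts upon it iff $\alpha_v(g)+p_v\alpha_v(b)\ge0$.

**Lemma 2.** *Given nonnegative rationals $c_v,c'_v,\rho_v$, a decreasing $p$ that maximizes $\sum_v(c_vp_v+c'_v)\mathbb I\{p_v\le\rho_v\}$ can be found by one minimum cut in a graph of polynomial size.*

*Proof.* Let $0=\tau_0<\dots<\tau_k=1$ consist of $0$, $1$ and all $\rho_v\le1$. Rounding $p$ up to this grid keeps it decreasing and does not lower the objective. Encode a grid vector by the set $\{(v,j):j\ge1,\ p_v\ge\tau_j\}$. The valid sets are exactly those closed under $(v,j)\Rightarrow(v,j-1)$ for $j\ge2$, and under $(v',j)\Rightarrow(v,j)$ for $v\preceq v'$. Weight $(v,j)$ by the change in $v$'s summand between $\tau_{j-1}$ and $\tau_j$. A maximum-weight closed set is found by a minimum cut [17]. ∎

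The next lemma replaces the theorem of [3] on general hierarchies.

**Lemma 3.** *Fix a Blackwell allocation and distinct states $b,g$. Let $E_{v,\rho}=\{\sigma:P^v_b(\sigma)\le\rho P^v_g(\sigma)\}$. There is a random decreasing $p$ such that, for all $v$ and all $\rho\ge0$,*
$$\mathbb E\big[p_v\mathbb I\{p_v\le\rho\}\big]\ge\frac{P^v_b(E_{v,\rho})}{e+1},\qquad \Pr[p_v\le\rho]\ge\frac{P^v_g(E_{v,\rho})}{e+1}.$$

*Proof.* Let $\Lambda_v=P^v_g/P^v_b$, and for $y\ge0$ put
$$\phi_v(y)=\sum_\sigma\min\{P^v_g(\sigma),yP^v_b(\sigma)\}=\int_0^yP^v_b(\Lambda_v>s)\,ds.$$
A minimum of sums is at least the sum of the minima, so garbling can only increase this function. Hence $\phi_{v'}\le\phi_v$ whenever $v\preceq v'$.

Draw one $z$ uniformly from $(0,1]$. Let $Y_v=\min\{y:\phi_v(y)\ge z\}$, with $Y_v=\infty$ if there is no such $y$. Then $\Pr[Y_v\le y]=\phi_v(y)$, and the vector $\tilde p_v=\min\{1,1/(eY_v)\}$ is decreasing. Take $p=\tilde p$ with probability $e/(e+1)$, and $p\equiv1$ otherwise.

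For $\rho\ge1$, the outcome $p\equiv1$ gives both inequalities. For $0<\rho<1$, we have $\tilde p_v\le\rho$ iff $Y_v\ge1/(e\rho)$. Therefore
$$\mathbb E\big[\tilde p_v\mathbb I\{\tilde p_v\le\rho\}\big]\ge\int_{1/(e\rho)}^{1/\rho}\frac{P^v_b(\Lambda_v>y)}{ey}\,dy\ge\frac{P^v_b(E_{v,\rho})}{e},$$
$$\Pr[\tilde p_v\le\rho]=1-\phi_v\Big(\frac1{e\rho}\Big)=\sum_\sigma\Big(P^v_g(\sigma)-\frac{P^v_b(\sigma)}{e\rho}\Big)^+\ge\Big(1-\frac1e\Big)P^v_g(E_{v,\rho}).$$
Multiplying by $e/(e+1)$ gives the claims. The case $\rho=0$ follows by letting $\rho\downarrow0$. ∎

**Proposition 4.** *Suppose $\Omega=\{b,g\}$ and $\alpha_v(g)\ge0>\alpha_v(b)$ for every $v$. For every hierarchy and modular utility, a threshold scheme of value at least $V^B/(e+1)$ can be computed in polynomial time.*

*Proof.* Put $\rho_v=\alpha_v(g)/|\alpha_v(b)|$. The threshold scheme for $p$ has value at least
$$\sum_v\big(\mu_bw_v(b)p_v+\mu_gw_v(g)\big)\mathbb I\{p_v\le\rho_v\},$$
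and Lemma 2 maximizes this expression. In any Blackwell allocation, $v$ adopts exactly on $E_{v,\rho_v}$. So for the random $p$ of Lemma 3, the expression averages at least $1/(e+1)$ times the value of the allocation. ∎

## 4 Approximate Tractability for Any Number of States

**Theorem 5.** *For every hierarchy and modular utility with $d$ states, a scheme of value at least*
$$\frac{V^B}{15\,d\ln(2d)}\ \ge\ \frac{V^*}{15\,d\ln(2d)}$$
*can be computed in time polynomial in the input size, including $d$.*

The scheme publicly narrows the state down to at most two candidates and then runs a threshold scheme.

*Proof.* For distinct states $b,g$ and a receiver with $\alpha_v(b)<0$, put $\rho_v^{b,g}=\alpha_v(g)^+/|\alpha_v(b)|$. Using Lemma 2, compute
$$F_{b,g}=\max_{p\text{ decreasing}}\ \sum_{v:\alpha_v(b)<0}\mu_bw_v(b)\,p_v\,\mathbb I\{p_v\le\rho_v^{b,g}\}$$
together with a maximizer. Let $F_0=\sum_{v,\omega:\,\alpha_v(\omega)\ge0}\mu_\omega w_v(\omega)$ be the value of full revelation.

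**Step 1: The scheme.** In state $\omega$, the sender announces to everyone a uniformly random one of $2d-1$ tags: either $\omega$ itself, or an ordered pair of distinct states that contains $\omega$. After the tag $(b,g)$, she runs the threshold scheme for the maximizer of $F_{b,g}$. This tag is equally likely in states $b$ and $g$ and impossible otherwise, so the adoption condition of Section 3 applies. The value is at least
$$\frac{F_0+\sum_{b\ne g}F_{b,g}}{2d-1}. \tag{2}$$

**Step 2: Bounding the benchmark.** Fix a Blackwell allocation and a state $b$. For $v$ with $\alpha_v(b)<0$, let $y_v^g=\rho_v^{b,g}P^v_g/P^v_b$, viewed as a random variable under $P^v_b$. By (1), $\sum_{g\ne b}y_v^g\ge1$ whenever $v$ adopts.

Let $p$ be given by Lemma 3 for $(b,g)$. For $s\in(0,1]$, the vector $sp$ is decreasing. Applying the lemma with $\rho=\rho_v^{b,g}/s$ gives
$$F_{b,g}\ge\frac{s}{e+1}\sum_{v:\alpha_v(b)<0}\mu_bw_v(b)\,P^v_b(y_v^g\ge s).$$
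Divide by $s$ and integrate over $[1/(2d),1]$:
$$(e+1)\ln(2d)\,F_{b,g}\ge\sum_{v:\alpha_v(b)<0}\mu_bw_v(b)\,\mathbb E\Big[\Big(\min\{y_v^g,1\}-\frac1{2d}\Big)^+\Big].$$
When $v$ adopts, $\sum_{g\ne b}\min\{y_v^g,1\}\ge1$, so the quantities inside the expectation sum over $g$ to at least $1/2$. The pairs $(v,\omega)$ with $\alpha_v(\omega)\ge0$ contribute at most $F_0$ to any allocation. Summing over $b$ and $g$,
$$V^B\le F_0+2(e+1)\ln(2d)\sum_{b\ne g}F_{b,g}.$$
Compare this with (2), using $2(e+1)(2d-1)<15d$. ∎

## 5 Matching Lower Bounds

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large fixed $d$. Consider instances with $d$ states, sender's utility $|S|$, and a hierarchy that is a partial order whose depth is bounded by a function of $d$.*

1. *It is NP-hard to approximate $V^*$ within a factor $cd$.*
2. *Assuming UGC, it is NP-hard to approximate $V^*$ within a factor $c\,d\log d$.*

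**Theorem 7.** *The supremum of $V^B/V^*$ over all instances with $d$ states, modular utility and $V^*>0$ is $\Theta(d\log d)$.*

Both theorems follow from one construction with $m$ bad states and $16^L$ good states. Each receiver is valuable to the sender essentially only in one bad state, his *own* state. To make him adopt there, she must pool it with good states. The probability mass of the good states is thus the scarce resource, and the question is how many receivers can use the same mass.

Receivers with different own states obstruct each other, which costs a factor $m$. The receivers also come in $L$ layers, with later layers favoring fewer good states. Several layers can share the same mass only if the good states are pooled with one another. Obstructing this pooling costs a further factor $L$.

### 5.1 Three Combinatorial Ingredients

**The source problem.** Graphs may have loops, and an independent set contains no looped vertex. A set of vertices is *$L$-even* if no walk of odd length at most $L$ has both endpoints in it. A $1$-even set is simply an independent set. Let $\mathrm{Even}(L,\delta)$ be the problem of distinguishing two kinds of graphs:

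- those with an $L$-even set of density at least $1/4$;
- those in which every independent set has density at most $\delta$.

**Lemma 8.** *For every $\delta\in(0,1/4)$, $\mathrm{Even}(1,\delta)$ is NP-hard. Assuming UGC, $\mathrm{Even}(L,\delta)$ is NP-hard for every $L$.*

The first statement is known, even with density $1-1/\sqrt2-o(1)$ in place of $1/4$ [7, 13, 14]. The second is proved in Appendix A.

**Types.** Fix $m\ge2$ and an integer $B$. The *positions* are $0,\dots,2^{B^2}-1$. For $\ell\in[B^2]$, partition them into consecutive *blocks* of length $2^\ell$. A *type* of *level* $\ell$ is a vector $x$ of $m$ positions from one such block, with exactly one coordinate in the lower half of the block. The index of that coordinate is the type's *own state* $i(x)$. Let $X$ be the set of types. Let $\nu_X$ be the distribution obtained by choosing the level, the block, the own state and the positions uniformly.

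Write $x\to y$ if $y$ has a higher level than $x$, its own state $j=i(y)$ differs from $i(x)$, and $y_j=x_j$. The block of $x$ then lies in the lower half of the block of $y$, so
$$y_j=x_j\qquad\text{and}\qquad y_b\ge x_b+1\ \text{ for all }b\ne j. \tag{3}$$
This directed graph is acyclic. Nevertheless, to a coloring with boundedly many colors, it looks like a union of complete directed graphs on $m$ vertices.

**Lemma 9.** *For all $m\ge2$, $C$ and $\delta>0$, there is a $B$ with the following property. For every $\chi:X\to[C]$, there are jointly distributed types $x^1,\dots,x^m$ such that:*

- *$x^i$ has distribution $\nu_X$ conditioned on own state $i$;*
- *with probability at least $1-\delta$, for all $i\ne j$ there is a type $y$ with $x^i\to y$ and $\chi(y)=\chi(x^j)$.*

The proof is in Appendix B.

**Pairs of subspaces.** For $t\in[L]$, *layer* $\mathcal R_t$ is the set of ordered pairs $r=(U,U')$ of $(2L-t)$-dimensional subspaces of $\mathbb F_2^{4L}$. Let $\mathcal R=\bigcup_t\mathcal R_t$. Write $\bar r=(U',U)$, and write $s\subseteq r$ for inclusion in both coordinates. Call $r$ *transversal* if $U\cap U'=\{0\}$.

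A *random flag* $r_1\supseteq\dots\supseteq r_L$ starts from a uniform $r_1\in\mathcal R_1$. At each step, it replaces both subspaces by independent uniform hyperplanes of them. Each $r_t$ is uniform in $\mathcal R_t$.

**Lemma 10.** *Suppose $Y\subseteq\mathcal R$ contains no $r,s$ such that $r$ is transversal, $s$ is in a later layer, and $s\subseteq\bar r$. Then $\sum_t|Y\cap\mathcal R_t|/|\mathcal R_t|\le7$.*

The proof is in Appendix C.

### 5.2 The Reduction

**Proposition 11.** *Fix $m\ge2$ and $L\ge1$, and put $\delta=1/(20mL)$. From a graph $H=(W,E)$, one can construct in polynomial time an instance with $d=m+16^L$ states and utility $|S|$, whose hierarchy is a partial order of depth bounded in terms of $m$ and $L$. After division by a positive number computed by the reduction, its values satisfy the following.*

1. *If $H$ has an $L$-even set of density at least $1/4$, then $V^*\ge L/16$.*
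2. *For every $H$, $V^B\ge L/4$.*
3. *If every independent set of $H$ has density at most $\delta$, then $V^*\le24/m$.*

*Proof.* We use state-independent weights until the last step.

**Step 1: Constructing the instance.** The *bad* states are $[m]$. The *good* states are the $N=16^L$ elements of $\mathbb F_2^{4L}$. Take $X$ from Lemma 9 with $C=3^{|\mathcal R|}$.

A *location* is a tuple $\lambda=(x,a,r,c)\in X\times W\times\mathcal R\times W$. If $r\in\mathcal R_t$, its *mass* is $\nu(\lambda)=\nu_X(x)/(|W|^2|\mathcal R_t|)$. The total mass is $L$. From $(x,a,r,c)$ we allow three kinds of steps:

- a *type step* to $(y,a',r,c)$, where $x\to y$ and $aa'\in E$;
- a *straight step* to $(x,a,s,c)$, where $s$ is in the next layer and $s\subseteq r$;
- a *twisted step* to $(x,a,s,c')$, where $s$ is in the next layer, $s\subseteq\bar r$ and $cc'\in E$.

Write $\lambda\prec\lambda'$ if a nonempty sequence of steps leads from $\lambda$ to $\lambda'$. Each step increases the level or the layer, so this is a strict partial order of depth less than $B^2+L$.

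Let $J$ be the number of locations, $M=dJ^2/\delta$ and $K=M^4$. Define
$$q_b(x)=\begin{cases}K^{-x_b}&b=i(x),\\ K^{-x_b-1}&b\ne i(x).\end{cases}$$

Consider a location $\lambda=(x,a,(U,U'),c)$ in layer $t$. Split each coset of $U$ into $2^t$ parts of equal size, which is possible because $|U|=2^{2L-t}$. Place one receiver $v$ at $\lambda$ for each part $A$. For good states $g$ and bad states $b$, set
$$\alpha_v(g)=\begin{cases}1&g\in A,\\0&g\in(A+U)\setminus A,\\-K&g\notin A+U,\end{cases}\qquad 
\alpha_v(b)=-\frac{N}{2^{t+1}q_b(x)}\cdot\begin{cases}1&b=i(x),\\1/m&b\ne i(x).\end{cases}$$
His weight is $w_v=\nu(\lambda)/(2^tq_{i(x)}(x))$. A receiver at $\lambda'$ dominates a different receiver at $\lambda$ iff $\lambda\prec\lambda'$.

All bad states have the same prior $\mu_*$, and each good state has prior $\mu_*/(mN\sum_vw_v)$. We measure values in units of $\mu_*$. The good states then contribute at most $1/m$ to the value of any scheme.

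**Step 2: Proving Claim 1.** For $q\in[0,1]^m$ and a subspace $U$, let $\mathcal E(q,U)$ be the following experiment. In a good state $g$, it reports the coset $g+U$. In a bad state $b$, it reports a uniformly random coset of $U$ with probability $q_b$, and reports $b$ otherwise.

Suppose that the receivers at $\lambda$ observe $\mathcal E(q(x),U)$, and that it reports a coset $Q$. For a receiver with part $A\subseteq Q$, the left side of (1) is
$$|A|-\frac{|Q|}{2^{t+1}}\Big(1+\frac{m-1}m\Big)>0.$$
So $2^t$ receivers adopt whenever a coset is reported. In state $i(x)$ this happens with probability $q_{i(x)}(x)$, and the location contributes at least $\nu(\lambda)$.

Let $I$ be an $L$-even set of density at least $1/4$. Call $(x,a,r,c)$ *kept* if $a,c\in I$. Let $\lambda\prec\lambda'$ be kept locations, with types $x,y$ and first subspaces $U,T$. A sequence of steps between them has two properties.

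- It does not contain exactly one type step, since $I$ is independent. If it contains none, then $x=y$. If it contains at least two, then (3) gives $y_b\ge x_b+1$ for every $b$, because consecutive types have different own states. In both cases $q(y)\le q(x)$.
- Its twisted steps trace a walk of length less than $L$ between vertices of $I$. Their number is therefore even, and $T\subseteq U$.

The sender draws a uniform $\xi\in[0,1)$. She sets $\hat g=\omega$ if the state $\omega$ is good, and draws $\hat g$ uniformly from the good states otherwise. Receivers at a kept location get $\hat g+U$ if $\omega$ is good or $\xi<q_\omega(x)$, and get $\omega$ otherwise. All other receivers get a constant message.

By the two properties, a receiver who gets a coset can deduce from it the messages of everyone he dominates. He therefore acts as he would under $\mathcal E(q(x),U)$. The kept locations have mass at least $L/16$, which proves Claim 1.

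**Step 3: Proving Claim 2.** If $q'\le q$ and $T\subseteq U$, then $\mathcal E(q,U)$ is a garbling of $\mathcal E(q',T)$. Indeed, enlarge each reported coset to a coset of $U$, and replace a report $b$ by a uniform coset with probability $(q_b-q'_b)/(1-q'_b)$.

Define $\bar q_b(x)=K^{-x_b-1}$ for $b=i(x)$, and $\bar q_b(x)=K^{-x_b}$ otherwise. By (3), $x\to y$ implies $q(y)\le\bar q(x)$ and $\bar q(y)\le q(x)$.

At the location $(x,a,(U,U'),c)$, toss two fair coins and reveal them. The first selects $q(x)$ or $\bar q(x)$, and the second selects $U$ or $U'$. Then run the corresponding experiment $\mathcal E$. Along every step, the earlier experiment is a garbling of the later one: a type step flips the first coin, a twisted step flips the second, and a straight step flips neither. This is a Blackwell allocation in which each location contributes at least $\nu(\lambda)/4$.

**Step 4: Charging the value to the good states.** Assume from now on that every independent set of $H$ has density at most $\delta$, and fix any scheme. If a receiver $v$ with part $A$ adopts, then by (1) every state $\omega$ with $\alpha_v(\omega)<0$ satisfies
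$$|\alpha_v(\omega)|P_\omega(\sigma_v)\le\sum_{g\in A}P_g(\sigma_v). \tag{4}$$
For a bad state $b\ne i(x)$, sum (4) over the adopting views and over the receivers at $\lambda$. This shows that $\lambda$ contributes at most $2m\,\nu(\lambda)q_b(x)/q_{i(x)}(x)\le2m\,\nu(\lambda)/K$ in state $b$. All such contributions total at most $2m^2L/K\le1/m$.

It remains to bound the contributions in own states. For $i=i(x)$, define the *efficiency*
$$\eta_v=\mathbb I\{v\text{ adopts}\}\cdot\frac{|\alpha_v(i)|P_i(\sigma_v)}{\sum_{g\in A}P_g(\sigma_v)}\in[0,1],$$
with $\eta_v=0$ if the denominator vanishes. Then $|\alpha_v(i)|P_i(v\text{ adopts})=\sum_{g\in A}\mathbb E_g[\eta_v]$, where $\mathbb E_g$ is expectation under $P_g$. Let $v(\lambda,g)$ be the receiver at $\lambda$ whose part contains $g$. The contributions in own states total
$$\frac2N\sum_{g\text{ good}}\mathbb E_g\Big[\sum_\lambda\nu(\lambda)\,\eta_{v(\lambda,g)}\Big].$$
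Fix a good state $g$, and identify $\lambda$ with $v(\lambda,g)$. For Claim 3, it suffices to prove
$$\mathbb E_g\Big[\sum_\lambda\nu(\lambda)\eta_\lambda\Big]\le\frac{11}m. \tag{5}$$

**Step 5: Two obstructions.** Draw the messages from $P_g$. Put
$$R_\lambda(\omega)=\frac{P_\omega(\sigma_\lambda)}{P_g(\sigma_\lambda)},\qquad G_\lambda=\sum_{g'\in A}R_\lambda(g')\ge1,$$
where $A$ is the part of $\lambda$. Then $\mathbb E_g[R_\lambda(\omega)]\le1$. Since views are nested,
$$\mathbb E_g[R_{\lambda'}(\omega)\mid\sigma_\lambda]\le R_\lambda(\omega)\qquad\text{whenever }\lambda\prec\lambda'. \tag{6}$$

Call the message profile *regular* if $R_\lambda(\omega)\le M$ for all $\lambda,\omega$, and $R_{\lambda'}(\omega)\le MR_\lambda(\omega)$ for all $\lambda\prec\lambda'$ and $\omega$. By Markov's inequality, it is irregular with probability at most $dJ^2/M=\delta$.

Call $\lambda$ *alive* if $\eta_\lambda\ge\delta$. Call it *thin* if $G_\lambda\le2$, and *thick* otherwise. In a regular profile, (4) shows that an alive $\lambda$ satisfies
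$$|\alpha_\lambda(\omega)|R_\lambda(\omega)\le G_\lambda\le NM\qquad\text{whenever }\alpha_\lambda(\omega)<0.$$
So if the profile is regular, $\lambda$ is alive and $\lambda\prec\lambda'$, we have two consequences.

**(O1)** *If their types satisfy $x\to y$, then $\lambda'$ is not alive.* For $j=i(y)$, we have $q_j(y)=Kq_j(x)$, and the layer of $\lambda'$ is no earlier than that of $\lambda$. Hence $|\alpha_{\lambda'}(j)|\le(m/K)|\alpha_\lambda(j)|$, and
$$\eta_{\lambda'}\le|\alpha_{\lambda'}(j)|R_{\lambda'}(j)\le mNM^2/K<\delta.$$

**(O2)** *If their first subspaces satisfy $U\cap T=\{0\}$, then $\lambda'$ is thin.* Every $g'\ne g$ in the part of $\lambda'$ lies outside $g+U$, so $\alpha_\lambda(g')=-K$. Hence $R_{\lambda'}(g')\le NM^2/K$, and $G_{\lambda'}\le1+N^2M^2/K\le2$.

**Step 6: Few locations are alive.** A *random chain* $\lambda_1\prec\dots\prec\lambda_L$ is given by $\lambda_t=(x,a,r_t,c)$. Here $x\sim\nu_X$, the vertices $a,c$ are uniform, and $(r_t)$ is a random flag, all independent of each other and of the messages. The chain contains each $\lambda$ with probability $\nu(\lambda)$. We claim that every regular profile satisfies
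$$\Pr[\text{the chain contains an alive location}]\le\frac1m+3\delta L, \tag{7}$$
$$\nu(\text{alive thick locations})\le\frac7m+3\delta L. \tag{8}$$

Let $\mathcal A_0$ be the set of alive locations. Define two subsets.

- $\mathcal A_1$ consists of those $(x,a,r,c)\in\mathcal A_0$ for which $(x,a',r,c)\in\mathcal A_0$ for some neighbor $a'$ of $a$.
- $\mathcal A_2$ consists of those $(x,a,r,c)\in\mathcal A_1$ for which $(x,a,r,c')\in\mathcal A_1$ for some neighbor $c'$ of $c$.

In each of these two rounds, the vertices discarded for fixed values of the other three coordinates form an independent set. Hence $\nu(\mathcal A_0\setminus\mathcal A_2)\le2\delta L$.

Fix $a$ and $c$. Let $Y(x)=\{r:(x,a,r,c)\in\mathcal A_2\}$, and let $Y'(x)\subseteq Y(x)$ correspond to the thick locations. These sets have two properties.

(i) *If $x\to y$, $r\in Y(x)$ and $s\in Y(y)$, then $s\not\subseteq r$.* Otherwise, take an alive $(x,a',r,c)$ with $aa'\in E$. One type step followed by straight steps leads from it to $(y,a,s,c)$, contradicting (O1).

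(ii) *If $x=y$ or $x\to y$, $r\in Y(x)$ is transversal, and $s\in Y'(y)$ is in a later layer, then $s\not\subseteq\bar r$.* By the definition of $\mathcal A_2$, there are alive locations $(x,a,r,c')$ and $(x,a',r,c')$ with $cc',aa'\in E$. Start from the first if $x=y$. If $x\to y$, start from the second and make a type step. If $s\subseteq\bar r$, one twisted step followed by straight steps now leads to $(y,a,s,c)$. The first subspaces of $r$ and $s$ intersect trivially, so (O2) makes this location thin, a contradiction.

Apply Lemma 9 to the coloring $\chi(x)=(Y(x),Y'(x))$, and suppose that its event of probability at least $1-\delta$ occurs. Then (i) and (ii) hold with $(x^i,x^j)$ in place of $(x,y)$, for all $i\ne j$.

By (i), every flag meets at most one of $Y(x^1),\dots,Y(x^m)$. In particular, these sets are disjoint. By (ii), the set $\bigcup_iY'(x^i)$ satisfies the hypothesis of Lemma 10. Averaging over $i$, and using the trivial bounds $1$ and $L$ when the event fails, we obtain
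$$\Pr_{x,\ \text{flag}}[\text{the flag meets }Y(x)]\le\frac1m+\delta,\qquad \mathbb E_x\sum_t\frac{|Y'(x)\cap\mathcal R_t|}{|\mathcal R_t|}\le\frac7m+\delta L.$$
Averaging over $a,c$ and adding the discarded mass gives (7) and (8).

**Step 7: Proving Claim 3.** We split the left side of (5) into three parts. Locations that are not alive contribute at most $\delta L$. By (8), alive thick locations contribute at most $7/m+4\delta L$, including irregular profiles.

For the alive thin locations, fix a chain with own state $i$. Let $\tau$ be the first $t$ for which $\lambda_t$ is alive and thin, or $\infty$ if there is none. The event $\{\tau=t\}$ is determined by $\sigma_{\lambda_t}$, and on it (4) gives $|\alpha_{\lambda_t}(i)|R_{\lambda_t}(i)\le2$. For $t'>t$,
$$\eta_{\lambda_{t'}}\le|\alpha_{\lambda_{t'}}(i)|R_{\lambda_{t'}}(i)=2^{t-t'}|\alpha_{\lambda_t}(i)|R_{\lambda_{t'}}(i).$$
By (6), the conditional expectation of $\eta_{\lambda_{t'}}$ given $\tau=t$ is at most $2\cdot2^{t-t'}$. Since $\eta_{\lambda_\tau}\le1$,
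$$\mathbb E_g\Big[\sum_{t\ge\tau}\eta_{\lambda_t}\Big]\le3P_g(\tau<\infty).$$
Average over the chain and use (7). The alive thin locations contribute at most $3(1/m+4\delta L)$, again including irregular profiles.

The three parts total at most $10/m+17\delta L\le11/m$. This proves (5), so $V^*\le22/m+1/m+1/m=24/m$.

**Step 8: Removing the weights.** For fixed $m$ and $L$, the sets $X$ and $\mathcal R$ have constant size and $K$ is polynomial in $|W|$. A common scaling therefore turns the weights into polynomially bounded positive integers. Replace each receiver by that many copies of weight $1$ at the same location.

This preserves the scaled $V^*$. In one direction, send all copies the same message. In the other, send each original receiver the entire view of his copy that is most likely to adopt. That view determines the messages sent to everyone he dominates, so he acts exactly as the copy does. The allocation of Step 3 also carries over to the copies. ∎

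*Proof of Theorem 6.* By Proposition 11, approximating $V^*$ within a factor smaller than $mL/384$ solves $\mathrm{Even}(L,\delta)$. For the first part, take $L=1$ and $m=d-16$. For the second, take $L=\lfloor(\log_2d-1)/4\rfloor$ and $m=d-16^L\ge d/2$. In both cases, apply Lemma 8. ∎

*Proof of Theorem 7.* Theorem 5 gives the upper bound. For the lower bound, let $d\ge32$, choose $L$ and $m$ as in the second part above, and let $H$ be a single vertex with a loop. Its only independent set is empty, so Claims 2 and 3 give $V^B/V^*\ge mL/96$. ∎

## 6 Conclusions and Future Work

For modular utilities and binary actions, an arbitrary hierarchy can be handled at a loss that depends only on the number of states. Relative to Blackwell-ordered experiments, the worst-case loss is $\Theta(d\log d)$. Assuming UGC and P ≠ NP, this is also the order of the best factor achievable in polynomial time.

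Our lower bounds are informative only for large $d$, and we do not determine the best factor for two or three states. The hard instances also use receivers whose preferences over states conflict sharply. It would be interesting to know whether a factor independent of $d$ is possible when all receivers rank the states in the same order.

## A Proof of Lemma 8

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of $[k]$ on each edge $e$. A labeling of the vertices by $[k]$ satisfies $e$ if $\pi_e$ maps the left label to the right label. The *value* of the game is the largest satisfiable fraction of edges. UGC [12] states that for all small $\varepsilon,\gamma>0$ there is a $k$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\gamma$.

Put $q=6L+1$. We use the following consequence of [8, Theorem 3.1], applied to the simple random walk on the odd cycle $\mathbb Z_q$. There is a $\kappa=\kappa(q,\delta)$ such that, for every $k$, each subset of $\mathbb Z_q^k$ has a *list* of at most $\kappa$ coordinates, namely those of large low-degree influence, with two properties:

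- Permuting the coordinates permutes the list accordingly.
- If two sets of density at least $\delta/2$ contain no respective points $z,z'$ with $z-z'\in\{\pm1\}^k$, then their lists intersect.

Fix $\gamma<\delta/(6\kappa^2)$. We choose $\varepsilon$ below.

**Bounding the degrees.** There is a $D=D(\gamma)$ such that $D$-regular balanced bipartite multigraphs with normalized second singular value at most $\gamma$ can be constructed in polynomial time for every size. Following [15], replace each right vertex by as many copies as it has edges. Place such an expander between its edges and its copies. Each expander edge becomes an edge of the new game, joining the left endpoint of the old edge to the copy and carrying the old permutation.

The value does not decrease. To bound its increase, fix a labeling and an old right vertex. Let $x_l$ be the fraction of its edges whose left label maps to $l$, and let $y_l$ be the fraction of its copies labeled $l$. By the expander mixing lemma, the satisfied fraction of the new edges there is at most
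$$\sum_l\big(x_ly_l+\gamma\sqrt{x_ly_l}\big)\le\max_lx_l+\gamma.$$
So the value increases by at most $\gamma$. Repeat the operation on the left side. The resulting game has left degree $D$, right degree $D^2$, and value either at least $1-\varepsilon$ or at most $3\gamma$.

**The graph.** The vertices are pairs $(u,z)$, where $u$ is a left vertex and $z\in\mathbb Z_q^k$. For any two edges $e,e'$, possibly equal, with a common right endpoint and left endpoints $u,u'$, join $(u,z)$ to $(u',z')$ if
$$z_{\pi_e^{-1}(l)}-z'_{\pi_{e'}^{-1}(l)}\in\{\pm1\}\qquad\text{for all }l\in[k].$$

**Completeness.** Suppose a labeling $l(\cdot)$ violates at most an $\varepsilon$ fraction of the edges. Call a left vertex *clean* if no violated edge lies within distance $2L$ of it. Since $D$ does not depend on $\varepsilon$, we can choose $\varepsilon$ so that at least $3/4$ of the left vertices are clean. The set
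$$I=\{(u,z):u\text{ is clean and }z_{l(u)}\in\{0,2,\dots,4L\}\}$$
has density at least $\frac34\cdot\frac{2L+1}{6L+1}\ge\frac14$.

Along a walk of length at most $L$ that starts in $I$, the coordinate $z_{l(u)}$ changes by $\pm1$ at each step. If such a walk had odd length and ended in $I$, an odd integer of absolute value at most $5L$ would be divisible by $q$. This is impossible, so $I$ is $L$-even.

**Soundness.** Suppose an independent set has density greater than $\delta$. Call $u$ *heavy* if its fiber in this set has density at least $\delta/2$. At least a $\delta/2$ fraction of the left vertices are heavy. If $e,e'$ have a common right endpoint and heavy left endpoints, then by independence the images of the two fibers' lists under $\pi_e$ and $\pi_{e'}$ intersect.

Label each heavy vertex by a uniform element of its list. For each right vertex with a heavy neighbor, fix one edge $e'$ to such a neighbor, and choose a uniform label from the image of that neighbor's list under $\pi_{e'}$. Every edge with a heavy left endpoint is satisfied with probability at least $\kappa^{-2}$. Since all left degrees are equal, the value is at least $\delta/(2\kappa^2)>3\gamma$. ∎

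## B Proof of Lemma 9

For $0\le k\le B$, a state $j\in[m]$ and a position $s$, define
$$Z_k(j,s)=\{\chi(y):y\text{ has level greater than }kB,\ i(y)=j,\ y_j=s\}.$$
As $k$ grows, this subset of $[C]$ shrinks, so it changes at most $C$ times.

Choose uniformly a number $k\in[B]$, a level $\ell\in\{(k-1)B+1,\dots,kB\}$, and a block of length $2^\ell$. Let $\pi_j^-$ and $\pi_j^+$ be the distributions of $Z_k(j,s)$ for $s$ uniform in the lower and the upper half of the block. Independently for each $j$, draw $s_j^-$ and $s_j^+$ uniformly from the two halves, coupled so that
$$\Pr[Z_k(j,s_j^-)\ne Z_k(j,s_j^+)]=\tfrac12\|\pi_j^--\pi_j^+\|_1.$$
Define $x^i$ by $x^i_i=s_i^-$ and $x^i_j=s_j^+$ for $j\ne i$. It has the required distribution.

Suppose that for every $j$,
$$Z_{k-1}(j,s_j^-)=Z_k(j,s_j^-)=Z_k(j,s_j^+). \tag{9}$$
Since $\ell>(k-1)B$, the color $\chi(x^j)$ belongs to the first set, and hence to the last. So some type $y$ of level greater than $kB\ge\ell$ has $i(y)=j$, $y_j=s_j^+$ and $\chi(y)=\chi(x^j)$. Then $x^i\to y$ for every $i\ne j$, as required.

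It remains to bound the probability that (9) fails for a given $j$. Conditional on $k$, each position equals $s_j^-$ with at most twice its uniform probability. So the first equality fails with probability at most $2C/B$.

For the second equality, fix $k$ and encode $Z_k(j,s)$ as a standard basis vector of $\mathbb R^{2^C}$. For a uniform position, the averages of this vector over the successively smaller blocks containing it form a martingale. The increment from a block to one of its halves is $\pm(\pi_j^--\pi_j^+)/2$. By orthogonality, the expected squared norms of the increments sum to at most $1$. Averaging over the $B$ choices of $\ell$ gives $\mathbb E\|\pi_j^--\pi_j^+\|_2^2\le4/B$. By Cauchy–Schwarz, the second equality fails with probability at most $\sqrt{2^C/B}$.

Thus (9) fails for some $j$ with probability at most $m\big(2C/B+\sqrt{2^C/B}\big)$, which is at most $\delta$ for large $B$. ∎

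## C Proof of Lemma 10

Write $D=4L$ and $\langle j\rangle=2^j-1$. For $1\le k\le D/2$, the Grassmann graph joins two $k$-dimensional subspaces of $\mathbb F_2^D$ if they intersect in dimension $k-1$. Its adjacency matrix $\mathsf A$ has second-largest eigenvalue $4\langle k-1\rangle\langle D-k-1\rangle-1$ [4, Theorem 9.3.3].

Consider the walk that passes from a $k$-dimensional subspace to a uniform hyperplane of it, and then to a uniform $k$-dimensional subspace containing that hyperplane. Its transition matrix is $(\mathsf A+\langle k\rangle\mathsf I)/(\langle k\rangle\langle D-k+1\rangle)$, with second eigenvalue
$$\frac{2\langle k-1\rangle\langle D-k\rangle}{\langle k\rangle\langle D-k+1\rangle}\le\frac12.$$
Hence averaging over a uniform hyperplane has norm at most $2^{-1/2}$ on mean-zero functions, and so does the tensor square of this operator. A random flag is a Markov chain. Therefore any function of $r_t$ and any function of $r_{t'}$ have correlation at most $2^{-|t-t'|/2}$ in absolute value.

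By a union bound over nonzero vectors, a uniform pair in $\mathcal R_t$ is not transversal with probability at most $2^{2(2L-t)-4L}=4^{-t}$. Delete such pairs from $Y$, which lowers the sum of densities by at most $1/3$. Let $\beta_t$ be the remaining density in layer $t$.

For $t<t'$, the events $\bar r_t\in Y$ and $r_{t'}\in Y$ are disjoint by the hypothesis, and they have probabilities $\beta_t$ and $\beta_{t'}$. The correlation bound gives
$$\beta_t\beta_{t'}\le2^{-(t'-t)/2}\sqrt{\beta_t\beta_{t'}},\qquad\text{so}\qquad\beta_t\beta_{t'}\le2^{-(t'-t)}.$$
If $t^*$ maximizes $\beta_t$, then $\beta_t\le\sqrt{\beta_t\beta_{t^*}}\le2^{-|t-t^*|/2}$ for every $t$. Thus $\sum_t\beta_t\le3+2\sqrt2<6$. Adding back the deleted pairs gives a total below $7$. ∎
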